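# The Minimax Sample Complexity of Interaction-Grounded Learning with Action-Inclusive Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a learner that must optimize a reward it never sees, using only feedback that mixes this reward with the learner's own action. The best known guarantee for this problem, due to Xie et al. (2022), charges $\Delta^{-1}\sqrt{K^3d/n}$ for decoding the reward. Here $n$ is the sample size, $K$ the number of actions, $d$ the complexity of the function classes, and $\Delta$ a separability gap. Under the same assumptions, we give an algorithm that reduces this cost to
$$\frac{K^2d}{n\log(1+K\Delta^2)}.$$
We also prove lower bounds matching every term of our guarantee, including the sample size needed for symmetry breaking. For small target error and a decoder class that is not too small, this determines the minimax sample complexity up to a universal constant. As a consequence of the fast rate, we obtain $\widetilde O(\sqrt T)$ online regret.

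## 1 Introduction

Many interactive systems, such as brain-computer interfaces, observe a user's reaction to an action but never a numerical score. Interaction-Grounded Learning (IGL; Xie et al., 2021) models this as a contextual bandit whose binary reward is hidden in a feedback vector. Xie et al. (2022) allowed the feedback to depend on the action as well. Their algorithm, AI-IGL, comes with the guarantee
$$V(\pi^\star)-V(\hat\pi)\le \varepsilon_{\rm CB}+O\left(\frac1\Delta\sqrt{\frac{K^3d}{n}}\right)\quad\text{once}\quad n\gtrsim\frac{K^3d}{\min\{\eta\Delta,Kc\}^2}.\tag{1}$$
Here $\varepsilon_{\rm CB}\approx\sqrt{K\log|\Pi|/n}$ is the error with observed rewards, and $c,\eta$ describe a baseline policy.

Later work has studied other variants. Hu et al. (2024) analyze an information-theoretic objective for the original model. Maghakian et al. (2023) introduce feedback that depends on the context instead of the action. For that model, Zhang et al. (2024) prove $\widetilde O(T^{2/3})$ regret, and Zhang et al. (2026) prove $\widetilde O(T^{3/4})$ regret in a multi-step extension. To our knowledge, (1) is still the best guarantee for action-inclusive feedback, and no quantitative lower bound on the cost of decoding is known.

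In (1), decoding costs a factor of about $K/\Delta$ more than policy learning, however large $n$ is. This raises the question:

> *How many additional samples does a learner really need when the reward is hidden in action-inclusive feedback?*

We answer it up to constants. In the parameter range of Theorem 2, the number of uniformly explored samples that is necessary and sufficient to find an $\varepsilon$-optimal policy with probability $9/10$ is of order
$$\underbrace{\frac{K\log|\Pi|}{\varepsilon^2}}_{\text{policy learning}}+\underbrace{\frac{K^2d}{\varepsilon\log(1+K\Delta^2)}}_{\text{reward decoding}}+\underbrace{\frac{Kd}{c\eta\log(1+\Delta^2/c)}+\frac{K\log K}{c\eta^2}}_{\text{symmetry breaking}}.\tag{2}$$
The decoding term is at most $Kd(K+\Delta^{-2})/\varepsilon$, compared with $K^3d/(\Delta^2\varepsilon^2)$ from (1). As $\varepsilon\to0$, hiding the reward therefore has only a lower-order cost.

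Section 2 states the model. Section 3 develops the two ideas behind the upper bound: a statistic that measures a decoder's mistakes without labels, and a value estimate that picks a different decoder for each policy. Section 4 gives the algorithm and its guarantees, Section 5 the lower bounds, and Section 6 a discussion. Full proofs are in Appendix A.

## 2 Background

**Interaction-Grounded Learning.** A context $x\sim d_0$ is drawn and an action $a\in[K]$ is taken, where $K\ge2$. The environment generates a reward $r\in\{0,1\}$ with mean $R(x,a)$ and a feedback vector $y$. Only $(x,a,y)$ is observed. A stochastic policy $\pi$ has value $V(\pi)=\mathbb E_{x\sim d_0}\sum_a\pi(a|x)R(x,a)$, and $\pi^\star$ maximizes $V$ over a class $\Pi$.

As in (1), the data are $n$ i.i.d. triples $(x_i,a_i,y_i)$ with uniformly random actions. The learner has a class $\mathcal F$ of functions $f(x,a)\in[0,1]$ and a class $\Psi$ of decoders $\psi(y,a)\in[0,1]$. We take all three classes to be finite. Logarithms are natural, and $C$ denotes a sufficiently large universal constant.

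**Action-inclusive feedback.** We use the three assumptions of Xie et al. (2022). Write $f_{a,r}=\mathbb E[f(x,a)\mid a,r]$ and $\psi_{a,r}=\mathbb E[\psi(y,a)\mid a,r]$.

**Assumption 1 (Context conditional independence).** $x\perp y\mid a,r$.

**Assumption 2 (Separability).** The class $\Psi$ is closed under $\psi\mapsto1-\psi$. For every $a$, some $\psi\in\Psi$ has $\psi_{a,1}-\psi_{a,0}=1$, and $\Delta_a:=\max_{f\in\mathcal F}|f_{a,1}-f_{a,0}|\ge\Delta>0$.

The decoder in Assumption 2 equals $r$ almost surely under action $a$.

**Assumption 3 (Baseline policies).** For every $a$, the learner knows a policy $\pi^a_{\rm bad}$ with
$$c_a:=\mathbb E[\pi^a_{\rm bad}(a|x)]\ge c>0,\qquad \mathbb E[\pi^a_{\rm bad}(a|x)R(x,a)]\le(\tfrac12-\eta)\,c_a,\qquad \eta>0.$$

A baseline whose average reward is known to be at least $\frac12+\eta$ works equally well, after reversing the test in Section 3.3.

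**Notation.** Let $\mathcal B$ consist of the binary decoders $\mathbb 1\{\psi>1/2\}$ for $\psi\in\Psi$, their complements, and the two constants. Thus $|\mathcal B|\le4|\Psi|$. For a failure probability $\delta\in(0,1)$, set
$$d=\log\frac{20K|\mathcal F||\mathcal B|^2}{\delta},\qquad d_\Pi=\log\frac{20|\Pi|}{\delta},\qquad \Gamma(\alpha)=\frac{\alpha}{\log(1+\alpha\Delta^2)}.$$
Up to constants, $d$ is the complexity in (1), with the union bound over actions made explicit. Since $t/(1+t)\le\log(1+t)\le t$,
$$\Delta^{-2}\le\Gamma(\alpha)\le\Delta^{-2}+\alpha.\tag{3}$$

## 3 A Version-Space Perspective for Grounding Latent Reward

Following Xie et al. (2022), we treat each action separately, first recovering its two reward classes and then deciding which is which. We replace their contrastive objective and their way of evaluating policies.

### 3.1 Grounding Latent Reward via Homogeneity Tests

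Let $I_a=\{i:a_i=a\}$ and $m_a=|I_a|$. For $S\subseteq I_a$, write $S^c=I_a\setminus S$. The decoders define the family
$$\mathcal S_a=\big\{\{i\in I_a:\psi(y_i,a)=1\}:\psi\in\mathcal B\big\}.$$
It is closed under complements and contains $\emptyset$ and $I_a$. Almost surely it also contains the two *reward classes*, $P_a=\{i\in I_a:r_i=1\}$ and $P_a^c$.

Within a reward class, context and feedback are independent, so no decoder can split the class into two parts with different context distributions. Hu et al. (2024) also use conditional independence to select decoders, through mutual information. We use a two-sample statistic. Let $\hat f(U)$ be the average of $f(x_i,a)$ over $i\in U$, and define
$$\tau_a(S)=\max_{S'\in\mathcal S_a,\ f\in\mathcal F}\ \sqrt{\min\{|S\cap S'|,|S\setminus S'|\}}\ \Big|\hat f(S\cap S')-\hat f(S\setminus S')\Big|.$$
A split with an empty side has value zero. This observable statistic tracks the unobservable *impurity* $\iota(S)=\min\{|S\cap P_a|,|S\setminus P_a|\}$.

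**Proposition 1.** *Let $\kappa=\sqrt{2d}$. Under Assumptions 1 and 2, with probability at least $1-\delta/10$,*
$$\Big|\tau_a(S)-\Delta_a\sqrt{\iota(S)}\Big|\le\kappa\qquad\text{for all }a\text{ and all }S\in\mathcal S_a.$$

*Proof sketch.* Condition on all actions, rewards and feedback. Without sampling noise, the best split of $S$ is the split by reward, and its value is exactly $\Delta_a\sqrt{\iota(S)}$. The square-root weight makes the noise at most $\kappa$ for splits of every size. ∎

A set with $\tau_a(S)\le\kappa$ thus has impurity $O(d/\Delta^2)$, regardless of $n$. Counts of this order are familiar from classification with bounded noise (Angluin and Laird, 1988; Massart and Nédélec, 2006). Using one conditionally independent view as a noisy label for the other goes back to co-training (Blum and Mitchell, 1998).

Call action $a$ *flat* if $\tau_a(I_a)\le5\kappa$, which indicates that one reward value is very rare. We define a center $S_a^0$ and a version space $\mathcal V_a$ as follows.

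- If $a$ is flat, let $S_a^0=\emptyset$ and $\mathcal V_a=\mathcal S_a$.
- Otherwise, let $\mathcal W_a=\{S\in\mathcal S_a:\tau_a(S)\le\kappa,\ \tau_a(S^c)\le\kappa\}$. Let $S_a^0$ be a smallest member of $\mathcal W_a$, and let $\mathcal V_a=\{S\in\mathcal W_a:|S\triangle S_a^0|\le m_a/2\}$.

### 3.2 Evaluating Policies with One-Sided Errors

Committing to one decoder per action mislabels $O(Kd/\Delta^2)$ samples in total. This gives a value error of $O(K^2d/(n\Delta^2))$, which improves on (1) but is not optimal.

To do better, note that the two kinds of mistakes have different costs. Contexts in the larger reward class are typical, and on a typical context a policy spreads a total weight of one over all $K$ actions. Contexts in the smaller class may be exactly those on which the policy chooses $a$. We therefore allow the decoder to add samples to the smaller class, and guard against its omitting them.

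For a policy $\pi$, define
$$w^\pi(S)=\sum_{i\in S}\pi(a_i|x_i),\qquad \bar w_a^\pi=\frac{w^\pi(I_a)}{m_a},\qquad b(v)=\inf_{\lambda\ge1}\frac{4ve^\lambda+d}{\lambda}.$$
We estimate the weight that $\pi$ puts on the reward class near $S_a^0$ by
$$G_a(\pi)=\max_{S\in\mathcal V_a}\Big\{w^\pi(S)-\mathbb 1\{a\text{ is flat}\}\,b\big(|S|\,\bar w_a^\pi\big)\Big\}.\tag{4}$$
This is optimism over a version space, directed toward the rarer reward value. The penalty handles flat actions without knowledge of $\Delta$, in the manner of structural risk minimization.

### 3.3 Symmetry Breaking

It remains to decide which reward class $G_a$ measures. By Assumption 3, the baseline puts less than half of its weight on rewarded samples. As in Xie et al. (2022), we compare with one half. Call $a$ *aligned* if
$$G_a(\pi^a_{\rm bad})\le\tfrac12\,w^{\pi^a_{\rm bad}}(I_a).\tag{5}$$

## 4 Main Algorithm

> **Algorithm 1: Version-Space IGL (VS-IGL)**
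>
> **Input:** uniformly explored data, classes $\Pi,\mathcal F,\Psi$, baselines $\pi^a_{\rm bad}$, confidence $\delta$.
>
> 1. For each action $a$:
>    - *(Reward discovery)* Construct $S_a^0$ and $\mathcal V_a$, and define $G_a$ by (4).
>    - *(Symmetry breaking)* If (5) holds, set $\widehat W_a(\pi)=G_a(\pi)$. Otherwise set $\widehat W_a(\pi)=w^\pi(I_a)-G_a(\pi)$.
> 2. Output $\hat\pi\in\arg\max_{\pi\in\Pi}\widehat V(\pi)$, where $\widehat V(\pi)=\frac Kn\sum_a\widehat W_a(\pi)$.

If some $I_a$ or $\mathcal W_a$ is empty, the output is arbitrary. The algorithm does not use $\Delta$, $c$ or $\eta$.

**Theoretical guarantees.** Define
$$n_0=C\left(\frac{Kd\,\Gamma(1/c)}{\eta}+\frac{K\log(20K/\delta)}{c\eta^2}\right).$$

**Theorem 1.** *Under Assumptions 1–3, if $n\ge n_0$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$V(\pi^\star)-V(\hat\pi)\le C\left(\sqrt{\frac{Kd_\Pi}{n}}+\frac{K^2d}{n\log(1+K\Delta^2)}\right).$$

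The first term is the usual $\varepsilon_{\rm CB}$. If $B=\Delta^{-1}\sqrt{K^3d/n}$ is the decoding term in (1), then by (3) the second term is at most $B^2(K^{-2}+\Delta^2K^{-1})\le2B^2/K$. The theorem allows arbitrarily rare rewards. In contrast, the proof of (1) takes each action's reward variance to be $(K-1)/K^2$, as in balanced classification.

*Proof sketch.* Let $k=72d/\Delta^2$. The argument has three parts.

**Lemma 1 (Discovering latent reward).** *On the event of Proposition 1, every action with $m_a>0$ has a reward class $Z_a\in\{P_a,P_a^c\}$ such that $Z_a\in\mathcal V_a$, $|Z_a^c|\ge m_a/4$ and $|S_a^0\triangle Z_a|\le k$. If $a$ is not flat, then $|S\triangle Z_a|\le k$ for all $S\in\mathcal V_a$.*

**Lemma 2 (Evaluating policies).** *Outside a further event of probability at most $3\delta/20$, if all $m_a>0$, then*
$$\sum_a|G_a(\pi)-w^\pi(Z_a)|\le\sum_ab(k\bar w_a^\pi)+1+d_\Pi\qquad\text{for all }\pi\in\Pi,$$
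*and $|G_a(\pi)-w^\pi(Z_a)|\le b(k\bar w_a^\pi)$ for every $a$ and $\pi=\pi^a_{\rm bad}$.*

**Lemma 3 (Breaking symmetry).** *Let $n\ge n_0$. Outside a further event of probability at most $3\delta/20$, every action has $m_a\ge n/(2K)$ and is aligned if and only if $Z_a=P_a$.*

A policy's weights satisfy $\sum_a\bar w_a^\pi=O(1)$. Optimizing $\lambda$ then gives $\sum_ab(k\bar w_a^\pi)=O(d\,\Gamma(K))$. So $\widehat V$ is uniformly close to the importance-weighted estimate that uses the true rewards. ∎

**Comparison of sample-size conditions.** By (3), the first term of $n_0$ is $O(Kd/(\eta\Delta)^2+Kd/c^2)$, so it is never larger in order than the threshold in (1). The same holds for the second term unless $\eta^2<c<\Delta^2/K^2$. Section 5 shows that the second term is unavoidable.

If the uniform policy is a valid baseline, then so is the constant policy for each action, and we may take $c=1$. The threshold then falls from $K^3d/(\eta\Delta)^2$ to $O\big(Kd/(\eta\Delta^2)+K\log(K/\delta)/\eta^2\big)$.

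**Bandit oracles and online learning.** A single decoder per action suffices for a $1/n$ rate. Let $\hat\psi_a\in\mathcal B$ be a decoder whose positive set in $I_a$ is $S_a^0$ if $a$ is aligned, and $(S_a^0)^c$ otherwise.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $n\ge n_0$, then with probability at least $1-\delta$, replacing $r$ by $\hat\psi_a(y,a)$ changes the value of every policy by at most $144K^2d/(n\Delta^2)$. Hence a contextual bandit oracle with error $\varepsilon_{\rm CB}$ on fresh decoded data has true error at most $\varepsilon_{\rm CB}+288K^2d/(n\Delta^2)$.*

*(b) Given $T\ge2$ and $\Delta,c,\eta$, set $\delta=1/T$. There is an online algorithm with*
$$TV(\pi^\star)-\mathbb E\sum_{t=1}^Tr_t\le C\left(\sqrt{KT\log|\Pi|}+\frac K\Delta\sqrt{Td}+n_0\right).$$

To our knowledge, this is the first $\widetilde O(\sqrt T)$ regret bound for IGL. It does not subsume the $T^{2/3}$ bounds of Xie et al. (2021) and Zhang et al. (2024), which hold under different assumptions.

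## 5 Lower Bounds

Consider all instances with $K$ actions that satisfy Assumptions 1–3 with parameters $(\Delta,c,\eta)$ and have $|\Pi|\le N$, $|\mathcal F|\le M$ and $|\Psi|\le2M+2$. Let $n^\star(\varepsilon)$ be the least $n$ for which some learner achieves $V(\pi^\star)-V(\hat\pi)\le\varepsilon$ with probability at least $9/10$ on every such instance. The learner receives $n$ uniformly explored samples and knows the classes, baselines and parameters. It may randomize and may output a policy outside $\Pi$.

**Theorem 2.** *Let $K\ge2$, $N\ge K$, $0<\Delta\le1/20$, $0<\eta\le1/10$, $0<c\le1$, $0<\varepsilon\le1/80$ and $\log M\ge4\log^2(2K/c)$. Then*
$$n^\star(\varepsilon)\ge\frac1C\left(\frac{K\log N}{\varepsilon^2}+\frac{K\,\Gamma(K)\log M}{\varepsilon}+\mathbb 1\{\varepsilon\le\Delta/6\}\frac{K\,\Gamma(1/c)\log M}{\eta}+\frac{K\log K}{c\eta^2}\right).$$

In this range, $\delta=1/10$ gives $d=O(\log M)$ and $d_\Pi=O(\log N)$. For $\varepsilon\le\Delta/6$, Theorems 1 and 2 therefore match, which proves (2).

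*Proof sketch.* The first and last terms follow from Fano's inequality. For the middle terms, we multiply an action's mean reward by $1+\gamma$ and report the extra rewards in one of $M$ feedback bits that otherwise look like noise. The change is undetectable until the learner can locate that bit. Taking $\gamma\asymp\varepsilon$ changes the best policy, and taking $\gamma\asymp\eta$ reverses the symmetry-breaking decision. ∎

The ambiguity used here is a finite-sample version of the one in mixture proportion estimation (see Blanchard et al., 2016). We bound the divergence by the soft-covering argument of Hayashi (2006, 2011).

**Remark.** The last term shows that the threshold in (1) is too small, as stated, for very weak baselines. The construction for that term has $|\mathcal F|=1$, $|\Psi|=2$ and $|\Pi|=K$. Fix $K$ and $\Delta$, and let $c=\eta\to0$. Constant error then persists until $n\asymp\eta^{-3}$, whereas (1) asks only for $n\gtrsim\eta^{-2}$.

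## 6 Discussion

With action-inclusive feedback, the cost of grounding the reward decays as $1/n$, and the effects of many actions and weak separability add rather than multiply. The lower bounds show that this rate, including its logarithm, is the true one.

Several questions remain. Algorithm 1 runs in time polynomial in $n$, $K$ and the class sizes, but we have no implementation through standard optimization oracles. Our lower bounds concern uniformly explored data, so they do not show that Corollary 1(b) is optimal. Finally, the fast rate uses the exact decoder of Assumption 2, and we do not know the optimal rate when rewards can be decoded only approximately.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- G. Blanchard, M. Flaska, G. Handy, S. Pozzi and C. Scott. Classification with asymmetric label noise: Consistency and maximal denoising. *Electron. J. Stat.*, 2016.
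- A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- M. Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Trans. Inf. Theory*, 2011.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- X. Hu, F. Farnia and H. Leung. An information theoretic approach to interaction-grounded learning. arXiv:2401.05015, 2024.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Maghakian et al. Personalized reward learning with interaction-grounded learning (IGL). *ICLR*, 2023.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
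- T. Xie, J. Langford, P. Mineiro and I. Momennejad. Interaction-grounded learning. *ICML*, 2021.
- T. Xie, A. Saran, D. J. Foster, L. Molu, I. Momennejad, N. Jiang, P. Mineiro and J. Langford. Interaction-grounded learning with action-inclusive feedback. *NeurIPS*, 2022.
- M. Zhang, Y. Zhang, H. Luo and P. Mineiro. Provably efficient interaction-grounded learning with personalized reward. *NeurIPS*, 2024.
- M. Zhang, Y. Zhang, H. Luo and P. Mineiro. Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307, 2026.

# Appendix

## A Detailed Proofs

### A.1 Upper Bounds

Let $\mathcal H$ be the $\sigma$-field generated by $(a_i,r_i,y_i)_{i\le n}$. It determines $I_a$, $P_a$ and $\mathcal S_a$. By Assumption 1, given $\mathcal H$ the contexts are independent, and the law of $x_i$ depends only on $(a_i,r_i)$.

We use the Chernoff bounds $\Pr(X\le\mu/2)\le e^{-\mu/8}$ and $\Pr(X\ge2\mu)\le e^{-\mu/3}$, where $X$ is a sum of independent $[0,1]$ variables and $\mu=\mathbb EX$. We also use
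$$\inf_{\lambda\ge1}\frac{16ke^\lambda+\alpha d}{\lambda}\le C_1d\,\Gamma(\alpha)\qquad\text{for all }\alpha>0,\text{ with }C_1=5760.\tag{6}$$
To see (6), put $t=\alpha\Delta^2$ and $\lambda=\log(e+t)$. The left side is at most $1152\,d\,(e+2t)/(\Delta^2\log(e+t))$. For $t\le1$ this is at most $C_1d/\Delta^2$, and (3) applies. For $t\ge1$ it is at most $C_1d\alpha/\log(1+t)$.

**Proof of Proposition 1.** For nonempty $\mathcal H$-measurable $U\subseteq I_a$,
$$\bar f(U):=\mathbb E[\hat f(U)\mid\mathcal H]=f_{a,0}+(f_{a,1}-f_{a,0})\frac{|U\cap P_a|}{|U|}.$$
By Hoeffding's inequality, $|\hat f(U)-\bar f(U)|\le\sqrt{d/(2|U|)}$ except with probability $2e^{-d}$. Take a union bound over $a$, $f$ and all intersections $U$ of two members of $\mathcal S_a$. The total failure probability is at most $2K|\mathcal F||\mathcal B|^2e^{-d}=\delta/10$. Set differences are covered, since $\mathcal S_a$ is closed under complements.

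On this event, replacing $\hat f$ by $\bar f$ changes $\tau_a(S)$ by at most $2\sqrt{d/2}=\kappa$. It remains to show that the statistic with $\bar f$ equals $\Delta_a\sqrt{\iota(S)}$.

Split $S$ into nonempty parts $U,U'$, and let $m=\min\{|U|,|U'|\}$. Let $p,p'$ be the frequencies in $U,U'$ of a reward value that occurs $\iota(S)$ times in $S$. Both lie in $[0,\min\{1,\iota(S)/m\}]$, so $|p-p'|\le\sqrt{\iota(S)/m}$. Hence
$$\sqrt m\,|\bar f(U)-\bar f(U')|=\sqrt m\,|f_{a,1}-f_{a,0}|\,|p-p'|\le\Delta_a\sqrt{\iota(S)}.$$
The choice $S'=P_a$, with an $f$ attaining $\Delta_a$, gives equality. ∎

**Proof of Lemma 1.** If $a$ is flat, Proposition 1 gives $\iota(I_a)\le36\kappa^2/\Delta_a^2\le k$. The smaller reward class then has all the required properties.

Suppose $a$ is not flat, and put $j=4\kappa^2/\Delta_a^2$, so that $2j\le k$. Proposition 1 gives three facts:

- $\iota(I_a)>4j$, and hence $m_a>8j$.
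- Both reward classes lie in $\mathcal W_a$, because they have impurity zero.
- Every $S\in\mathcal W_a$ has $\iota(S)\le j$ and $\iota(S^c)\le j$.

For $S\in\mathcal W_a$, the same reward value cannot be the rarer one in both $S$ and $S^c$, since that would give $\iota(I_a)\le2j$. So $S$ is within Hamming distance $2j$ of a reward class. Let $Z_a$ be the class within distance $2j$ of $S_a^0$. Then $Z_a\in\mathcal V_a$, because $2j<m_a/2$.

A set within distance $2j$ of $Z_a^c$ is at distance at least $m_a-4j>m_a/2$ from $S_a^0$, so it is not in $\mathcal V_a$. Thus every member of $\mathcal V_a$ is within distance $2j\le k$ of $Z_a$.

Finally, $\mathcal W_a$ is closed under complements, so $|S_a^0|\le m_a/2$. This gives $|Z_a|\le m_a/2+2j\le3m_a/4$. ∎

**Proof of Lemma 2.** Define the $\mathcal H$-measurable family
$$\mathcal U_a=\big\{S\cap Q:\ S\in\mathcal S_a,\ Q\in\{P_a,P_a^c\},\ |Q|\ge m_a/4\big\},$$
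which has at most $2|\mathcal B|$ members. Let
$$\xi_a(\pi)=\max_{U\in\mathcal U_a}\big(w^\pi(U)-b(|U|\bar w_a^\pi)\big)_+.$$

*Step 1: a deterministic bound.* On the event of Proposition 1, we claim
$$|G_a(\pi)-w^\pi(Z_a)|\le b(k\bar w_a^\pi)+\xi_a(\pi).\tag{7}$$
By Lemma 1, $S\setminus Z_a\in\mathcal U_a$ for every $S\in\mathcal S_a$. Therefore
$$w^\pi(S)\le w^\pi(Z_a)+b(|S\setminus Z_a|\,\bar w_a^\pi)+\xi_a(\pi).$$
The function $b$ is nonnegative and nondecreasing. If $a$ is not flat and $S\in\mathcal V_a$, the middle term is at most $b(k\bar w_a^\pi)$. If $a$ is flat, it is at most the penalty in (4). This proves the upper bound on $G_a(\pi)$.

For the lower bound, take $S=Z_a$ in (4). The penalty is present only when $a$ is flat, and then $|Z_a|\le k$.

*Step 2: bounding $\xi_a$.* Fix $\pi$. Permute the contexts uniformly at random within each reward class of each action, independently across classes. This preserves the law of the data and leaves $\mathcal U_a$ and $\bar w_a^\pi$ unchanged. It therefore suffices to bound probabilities over these permutations. Under them, $\xi_1(\pi),\dots,\xi_K(\pi)$ are independent.

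For $U=S\cap Q\in\mathcal U_a$, the variable $w^\pi(U)$ is a sum of $|U|$ draws without replacement from numbers in $[0,1]$. The mean of these numbers is $w^\pi(Q)/|Q|\le4\bar w_a^\pi$. By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of such a sum is at most its expectation under sampling with replacement. Hence, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda w^\pi(U)}\le\big(1+4\bar w_a^\pi(e^\lambda-1)\big)^{|U|}\le\exp\big(4|U|\bar w_a^\pi e^\lambda\big).$$
Sets with $|U|\bar w_a^\pi=0$ have $w^\pi(U)=0$ and do not contribute to $\xi_a$. For any other $U$, let $\lambda_U\ge1$ attain the infimum defining $b(|U|\bar w_a^\pi)$. Then
$$\mathbb E\exp\Big(\lambda_U\big[w^\pi(U)-b(|U|\bar w_a^\pi)\big]\Big)\le e^{-d}.$$
Markov's inequality, and the bound $e^{\max\{z,0\}}\le1+e^{\lambda z}$ for $\lambda\ge1$, now give
$$\Pr(\xi_a(\pi)>0)\le2|\mathcal B|e^{-d}\le\frac{\delta}{10K},\qquad \mathbb Ee^{\xi_a(\pi)}\le1+2|\mathcal B|e^{-d}\le1+\frac1K.$$
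By the first bound, $\xi_a(\pi^a_{\rm bad})=0$ for all $a$, except with probability $\delta/10$. By the second and independence, $\mathbb E\exp(\sum_a\xi_a(\pi))\le e$. So $\sum_a\xi_a(\pi)\le1+d_\Pi$ for all $\pi\in\Pi$, except with probability $|\Pi|e^{-d_\Pi}=\delta/20$. Substituting into (7) proves the lemma. ∎

**Proof of Lemma 3.** Fix $a$, and write $w$ and $\bar w$ for the weights of $\pi^a_{\rm bad}$. The variables
$$X_i=\mathbb 1\{a_i=a\}\,\pi^a_{\rm bad}(a|x_i)\,(\tfrac12-r_i)$$
satisfy $|X_i|\le\frac12$, $\mathbb EX_i\ge c_a\eta/K$ and $\mathbb EX_i^2\le c_a/(4K)$. By Bernstein's inequality, except with probability $\exp(-3nc\eta^2/(8K))$,
$$\tfrac12w(I_a)-w(P_a)=w(P_a^c)-\tfrac12w(I_a)=\sum_iX_i\ge\frac{nc_a\eta}{2K}.\tag{8}$$
The Chernoff bounds give $m_a\ge n/(2K)$ and $w(I_a)\le2nc_a/K$, except with probabilities $e^{-n/(8K)}$ and $e^{-nc/(3K)}$. For $n\ge n_0$, each of these three failure probabilities is at most $\delta/(20K)$.

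On these events $\bar w\le4c_a$. Lemma 2 and (6) then give
$$|G_a(\pi^a_{\rm bad})-w(Z_a)|\le b(4kc_a)\le c_a\inf_{\lambda\ge1}\frac{16ke^\lambda+d/c}{\lambda}\le C_1c_ad\,\Gamma(1/c)<\frac{nc_a\eta}{2K},$$
where the last step uses $n\ge n_0$. By (8), test (5) holds exactly when $Z_a=P_a$. A union bound over $a$ finishes the proof. ∎

**Proof of Theorem 1.** We may assume $n\ge3Kd_\Pi$, since otherwise the bound exceeds one. Let $\widetilde V(\pi)=\frac1n\sum_iK\pi(a_i|x_i)r_i$. Its summands lie in $[0,K]$ and have mean $V(\pi)$ and second moment at most $K$. By the Bernstein and Chernoff bounds, except with probability $3\delta/20$, all $\pi\in\Pi$ satisfy
$$|\widetilde V(\pi)-V(\pi)|\le\sqrt{\frac{2Kd_\Pi}{n}}+\frac{2Kd_\Pi}{3n},\qquad\sum_i\pi(a_i|x_i)\le\frac{2n}K.$$
Intersect this event with those of Proposition 1 and Lemmas 2 and 3. The total failure probability is at most $11\delta/20$.

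Since $m_a\ge n/(2K)$, we have $\sum_a\bar w_a^\pi\le4$. Using a common $\lambda$ for all actions, and then (6),
$$\sum_ab(k\bar w_a^\pi)\le\inf_{\lambda\ge1}\frac{16ke^\lambda+Kd}{\lambda}\le C_1d\,\Gamma(K).$$
By Lemma 3, $|\widehat W_a(\pi)-w^\pi(P_a)|=|G_a(\pi)-w^\pi(Z_a)|$. Also $\widetilde V(\pi)=\frac Kn\sum_aw^\pi(P_a)$. Lemma 2 therefore gives
$$|\widehat V(\pi)-\widetilde V(\pi)|\le\frac Kn\big(C_1d\,\Gamma(K)+1+d_\Pi\big).$$
The theorem follows from $V(\pi^\star)-V(\hat\pi)\le2\max_{\pi\in\Pi}|\widehat V(\pi)-V(\pi)|$ and $K/n\le Kd_\Pi/n\le\sqrt{Kd_\Pi/n}$. ∎

**Proof of Corollary 1.** (a) For $\psi\in\mathcal B$, let $e_a(\psi)=\Pr(\psi(y,a)\ne r\mid a)$. The number of mistakes of $\psi$ on $I_a$ is binomial with mean $\mu=ne_a(\psi)/K$. If $\mu>2k$, this number exceeds $k$ except with probability $e^{-k/4}\le e^{-d}$. A union bound over $(a,\psi)$ costs at most $\delta/20$.

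By Lemmas 1 and 3, $\hat\psi_a$ makes at most $k$ mistakes on $I_a$. Hence $e_a(\hat\psi_a)\le2kK/n$. Since $\pi(a|x)\le1$, decoding changes any policy's value by at most $\sum_ae_a(\hat\psi_a)\le144K^2d/(n\Delta^2)$.

(b) Explore uniformly for $n=\lceil n_0+K\sqrt{Td}/\Delta\rceil$ rounds. If $n\ge T$, the claim is trivial. Otherwise run Exp4 (Auer et al., 2002) on the decoded rewards for the remaining rounds. For rewards in $[0,1]$, its expected regret against $\Pi$ is at most $\sqrt{2KT\log|\Pi|}$ (Lattimore and Szepesvári, 2020, Theorem 18.1). By (a), the true regret is at most
$$n+\delta T+\sqrt{2KT\log|\Pi|}+\frac{288K^2dT}{n\Delta^2},$$
which has the stated order. ∎

### A.2 Lower Bounds

We work in the parameter range of Theorem 2. In every construction, $x=(u,s)$, where $s$ is a uniform sign independent of $u$. The class $\mathcal F$ contains only $f=\mathbb 1\{s=1\}$. Since $\mathbb Ef=\frac12$ lies between $f_{a,0}$ and $f_{a,1}$,
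$$\Delta_a\ge\big|f_{a,1}-\tfrac12\big|=\frac{|\mathbb E[sR(x,a)]|}{2\,\mathbb E[R(x,a)]}.\tag{9}$$
Replacing $r$ by $1-r$ does not change $\Delta_a$. The class $\Pi$ consists of one globally optimal policy for each reward function in the construction. Unless stated otherwise, $\pi^a_{\rm bad}$ always plays $a$, which is valid when $\mathbb E[R(x,a)]\le2/5$.

**Hiding rewards.** Fix $p\in[c/K,1]$, $h\in[\frac14,\frac12]$ and $\gamma\in(0,\frac12]$. Put
$$t=\Delta^2/p,\qquad\Lambda=\max\{1,t\},\qquad h_0=h/\Lambda,\qquad q=\frac{\gamma h_0}{1-h_0}\in\Big[\frac{\gamma}{4\Lambda},\frac\gamma\Lambda\Big].$$
Designate some actions as *hidden*. Each hidden action $a$ has an event $A_a$ of probability $p$, determined by $u$, and a profile
$$R_a(x)=(1+2\Delta s)\big(h\,\mathbb 1_{A_a}+h_0\,\mathbb 1_{A_a^c}\big)\le0.55.$$
The feedback is $y=(z_0,\dots,z_M)\in\{0,1\}^{M+1}$. The class $\Psi$ consists of the decoders $\max\{z_0,z_j\}$ for $0\le j\le M$ and their complements.

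- **Null environment.** Hidden action $a$ has mean reward $R_a$. For every action, $z_0=r$ and $z_1,\dots,z_M$ are independent ${\rm Ber}(q)$ noise.
- **Alternative environments.** Each hidden action $a$ has an index $j=j_a\in[M]$ and mean reward $(1+\gamma)R_a$. If $r=0$, then $(z_0,z_j)=(0,0)$. If $r=1$, then $(z_0,z_j)=(0,1)$ with probability $\gamma/(1+\gamma)$, and otherwise $z_0=1$ and $z_j\sim{\rm Ber}(q)$. The other bits are independent ${\rm Ber}(q)$ noise. Actions that are not hidden behave as in the null.

All these environments satisfy Assumption 1 and have an exact decoder in $\Psi$ for each action. By (9), hidden actions have $\Delta_a\ge\Delta$. Let $\mathbb P_0$ be the law of the observed data under the null. Let $\mathbb P_1$ be its law under the alternatives, averaged over independent uniform indices $j_a$.

**Lemma 4.** *If $n\le K\,\Gamma(1/p)\log M/(240\gamma)$, then ${\rm KL}(\mathbb P_1\|\mathbb P_0)\le1/2$.*

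*Proof.* The law of $(x,a,z_0)$ is the same in all these environments. The only observable difference occurs when $a$ is hidden and $z_0=0$. The bit $z_{j_a}$ then has conditional mean
$$\theta(x)=\frac{\gamma R_a(x)}{1-R_a(x)}\le\frac{11\gamma}{9}$$
instead of $q$. Define
$$Y_{a,j}=\prod_{i:\,a_i=a,\ z_{i,0}=0}\Big(\frac{\theta(x_i)}q\Big)^{z_{i,j}}\Big(\frac{1-\theta(x_i)}{1-q}\Big)^{1-z_{i,j}},\qquad\bar Y_a=\frac1M\sum_{j=1}^MY_{a,j}.$$
Then $d\mathbb P_1/d\mathbb P_0=\prod_a\bar Y_a$, where $a$ ranges over the hidden actions. Under $\mathbb P_0$, given $(x_i,a_i,z_{i,0})_{i\le n}$, the $Y_{a,j}$ are independent, have mean one, and are identically distributed in $j$.

Let $\nu=1/\log(e+t)\in(0,1]$. We use symmetry in $j$, then Jensen's inequality over the indices $j\ne1$, and then $\log(1+v)\le v^\nu/\nu$:
$${\rm KL}(\mathbb P_1\|\mathbb P_0)=\sum_a\mathbb E_0[Y_{a,1}\log\bar Y_a]\le\sum_a\mathbb E_0\Big[Y_{a,1}\log\Big(1+\frac{Y_{a,1}}M\Big)\Big]\le\sum_a\frac{\mathbb E_0Y_{a,1}^{1+\nu}}{\nu M^\nu}.\tag{10}$$

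Let $g(v)=v^{1+\nu}-1-(1+\nu)(v-1)\ge0$, and set
$$D(x)=q\,g\Big(\frac{\theta(x)}q\Big)+(1-q)\,g\Big(\frac{1-\theta(x)}{1-q}\Big).$$
Independence of the samples gives
$$\mathbb E_0Y_{a,1}^{1+\nu}=\Big(1+\frac{\mathbb E[(1-R_a)D]}K\Big)^n\le\exp\Big(\frac{n\,\mathbb ED}K\Big).$$
For $v\ge0$ we have $g(v)\le v^{1+\nu}+1$. We also have $g(v)\le\nu(v-1)^2$, because $v^\nu\le1+\nu(v-1)$. We bound $D$ in two cases.

*Case 1: $x\notin A_a$ or $t\le1$.* Here $R_a=h_0(1+2\Delta s)$, so $|\theta/q-1|=2\Delta/(1-R_a)\le5\Delta$. Thus
$$D\le\frac{\nu(\theta-q)^2}{q(1-q)}\le\frac{50\nu\gamma\Delta^2}{\Lambda}=50\nu\gamma p\min\{1,t\}\le75\,\nu\gamma p\log(1+t).$$

*Case 2: $x\in A_a$ and $t>1$.* Here $\theta/q\le5t$, so $(\theta/q)^\nu\le5e$. Thus
$$D\le5e\theta+q+2(\theta-q)^2\le20\gamma.$$
This case has probability at most $p$, and $1=\nu\log(e+t)\le2\nu\log(1+t)$. So it contributes at most $40\,\nu\gamma p\log(1+t)$ to $\mathbb ED$.

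Since $p\log(1+t)=1/\Gamma(1/p)$, we obtain $\mathbb ED\le120\nu\gamma/\Gamma(1/p)$. The bound on $n$ then gives $\mathbb E_0Y_{a,1}^{1+\nu}\le M^{\nu/2}$.

Let $\omega=\log(2K/c)$. We have $1/\nu\le\omega$ because $t\le K/(400c)$, and $\log M\ge4\omega^2$ by hypothesis. So (10) is at most $KM^{-\nu/2}/\nu\le K\omega e^{-2\omega}\le Ke^{-\omega}\le1/2$. ∎

All alternatives share one reward function. Suppose no policy is $\varepsilon$-optimal both for it and for the null. A successful learner then forces ${\rm TV}(\mathbb P_0,\mathbb P_1)\ge0.8$, whereas ${\rm KL}\le1/2$ implies ${\rm TV}\le1/2$ by Pinsker's inequality. Lemma 4 therefore yields
$$n^\star(\varepsilon)>\frac{K\,\Gamma(1/p)\log M}{240\gamma}.\tag{11}$$

**A form of Fano's inequality.** Consider a finite family of environments whose data laws have pairwise KL divergence at most $\mathsf D$. Suppose each policy is $\varepsilon$-optimal for at most a fraction $\beta\le1/2$ of them. For a uniformly chosen environment, the mutual information between the environment and the data is at most $\mathsf D$. If the learner succeeds with probability at least $0.9$ in each environment, data processing applied to the success event gives
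$$\mathsf D\ge{\rm kl}(0.9\,\|\,\beta)\ge0.9\log(1/\beta)-0.33\ge0.4\log(1/\beta).\tag{12}$$
Here ${\rm kl}$ is the binary divergence. We also use ${\rm kl}(v\|v')\le(v-v')^2/(v'(1-v'))$.

**Proof of Theorem 2.** It suffices to prove each of the four terms separately.

*First term.* Let $J=\lfloor\log N/\log K\rfloor\ge1$, let $u$ be uniform on $[J]$, and let $y=r$ with $\Psi=\{y,1-y\}$. For $v\in[K]^J$, set
$$R_v(x,a)=\tfrac14+\tfrac s8+10\varepsilon\,\mathbb 1\{a=v_u\}\in[\tfrac18,\tfrac12].$$
Each action has average reward at most $3/8$ and, by (9), gap at least $1/6$. So the assumptions hold, and $|\Pi|=K^J\le N$. The pairwise divergences are at most $1900\,n\varepsilon^2/K$.

A policy is $\varepsilon$-optimal for $v$ only if $\frac1J\sum_u\mathbb E_s[\pi(v_u|u,s)]\ge0.9$. For uniform $v$, the summands are independent, lie in $[0,1]$, and have mean $1/K$. By the Chernoff–Hoeffding bound, this event has probability at most $e^{-J\,{\rm kl}(0.9\|1/K)}\le K^{-0.4J}$. Its probability is also at most $1/2$, since it cannot hold for both $v$ and $v+\mathbf 1\pmod K$. Now (12) gives
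$$1900\,n\varepsilon^2/K\ge0.16\,J\log K\ge0.08\log N.$$

*Second term.* Let $u$ be uniform on $[K-1]$. Hide the actions $a<K$, with $A_a=\{u=a\}$, $p=1/(K-1)$, $h=\frac14$ and $\gamma=20\varepsilon\le\frac14$. Give action $K$ the mean reward $\frac14(1+\frac\gamma2)(1+2\Delta s)$. All gaps are at least $\Delta$ and all average rewards are at most $5/16$, so the assumptions hold.

In the null, every action $a<K$ is worse than action $K$ by at least $\frac\gamma8(1+2\Delta s)$. In the alternatives, action $K$ is worse than action $u$ by that amount. So the two suboptimalities of any policy sum to at least $\gamma/8>2\varepsilon$. Apply (11) and $\Gamma(K-1)\ge\Gamma(K)/2$.

*Third term.* Assume $\varepsilon\le\Delta/6$. Hide only action $1$, with $p=c$, $h=\frac12-\eta$ and $\gamma=2\eta/h\le5\eta$. Then $(1+\gamma)h=1-h$. Give every other action the mean reward $h\,\mathbb 1\{s=-1\}$, which has gap at least $1/2$ and average at most $1/4$.

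In the alternatives, replace the latent reward $r$ of action $1$ by $1-r$ while keeping its feedback. Its mean reward becomes $1-(1+\gamma)R_1$. This preserves the law of the observed data, as well as Assumptions 1 and 2. Let $\pi^1_{\rm bad}$ play action $1$ exactly on $A_1$. Its average reward on that action is $\frac12-\eta$ in every environment, so Assumption 3 holds.

When $s=-1$, the other actions have mean reward $h$. Action $1$ then has mean reward at most $h-2\Delta h$ in the null, and at least $1-(1-h)(1-2\Delta)\ge h+2\Delta h$ in the alternatives. So the two suboptimalities of any policy sum to at least $\Delta h\ge0.4\Delta>2\varepsilon$. Apply (11).

*Fourth term.* Let $A$ be an event of probability $c$ determined by $u$, and let $\pi^a_{\rm bad}$ play $a$ exactly on $A$. Take $\Psi=\{y,1-y\}$. In environment $j\in[K]$, set
$$R(x,j)=\tfrac12-\tfrac s4-\eta\mathbb 1_A\ \text{ with }y=1-r,\qquad R(x,a)=\tfrac12+\tfrac s4-\eta\mathbb 1_A\ \text{ with }y=r\quad(a\ne j).$$
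Every gap is at least $1/4$, and every baseline has average reward $\frac12-\eta$ on its action. So the assumptions hold.

The observed bit has mean $\frac12+\frac s4\pm\eta\mathbb 1_A\in[0.15,0.85]$, with the plus sign only for action $j$. Hence the pairwise divergences are at most $64\,nc\eta^2/K$.

When $s=-1$, action $j$ is better than every other action by $\frac12$. Since $\varepsilon<1/8$, an $\varepsilon$-optimal policy plays $j$ with probability greater than $\frac12$ given $s=-1$. So each policy is $\varepsilon$-optimal for at most one $j$. Applying (12) with $\beta=1/K$ gives $64\,nc\eta^2/K\ge0.4\log K$. ∎
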